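# The Two Learning Rates of Long LMS Filters With White Input

Claude

*Autonomous unpublished manuscript*

***Abstract*—The ensemble-average learning curve of a single-tap LMS filter is known to follow the mean-square rate at first and a faster, almost-sure rate later. With independent white Gaussian regressors, this effect fades as the filter length $M$ grows. We prove that on a tapped delay line it persists. We treat the noiseless filter with a symmetric iid input of unit power, bounded or Gaussian, for all large $M$ and all step sizes $\mu\le c_0/M$, where $c_0$ is small but independent of $M$. The two exponents then differ by an amount of order $\mu^2M$, against $O(\mu^2)$ under independence. For real input, the classical mean-square exponent $-2\mu+\mu^2M$ is itself incorrect. Up to errors that vanish with $\mu M$ and $1/M$, the coefficient of $\mu^2M$ is at least $5/3$ in mean square and at most $5/4$ almost surely. For proper complex input, the mean-square coefficient tends to one, and the almost-sure coefficient is smaller by an absolute constant. In both cases an average of $L$ runs leaves the mean-square curve after a time of order $\ln(BL)/(\mu^2M)$ when $BL$ is large. Here $B=M$ for an initial error with random signs and $B=1$ for a constant one.**

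***Index Terms*—Adaptive filter, almost-sure convergence, independence theory, learning curve, rate of convergence, tapped delay line.**

## I. Introduction

An adaptive filter is designed from its mean-square (MS) learning curve, but it is operated one run at a time. Nascimento and Sayed [1] showed that these two views can disagree. A single-tap LMS filter converges at an almost-sure (a.s.) rate that is generally faster than its MS rate, and an ensemble-average learning curve (EALC) passes from the MS rate to the a.s. rate.

Filters used in practice have many taps and are fed by a delay line. This paper determines the order of magnitude of the effect for such filters, when the input is white and the step size is a small fraction of its usual range.

### A. Background and Objectives

For several taps, the analysis in [1] assumes independent regressors. It solves a model whose regressors take $M$ orthogonal directions, and otherwise studies the determinant of the transition matrix. The delay line appears there only in a simulation with two taps.

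One might expect the effect to average out in a long filter. This is what happens with independent white Gaussian regressors (Section II-C). We show that the delay line behaves differently. For noiseless LMS with symmetric iid input, bounded or Gaussian, and for $M\ge M_0$ and $\mu M\le c_0$, we establish the following facts.

1) The MS and a.s. exponents differ by an amount of order $\mu^2M$. This is $M$ times the order given by independence theory.
2) For real input, independence theory also misses the asymptotic MS exponent at order $\mu^2M$.
3) An EALC built from $L$ runs can be trusted for a time of order $\ln(BL)/(\mu^2M)$, and no longer. The number of runs needed thus grows exponentially in $\mu^2Mn$.
4) The initial condition enters through $B$. In these bounds, a random-sign start is worth $M$ times as many runs as a constant start.

Earlier small-step analyses, such as [2]–[4], fix $M$ and let $\mu\to0$. In that limit the two rates agree to first order [1], [3]. Exact expectation methods [5]–[7] avoid the independence assumption but are practical only for short filters. Long filters are studied through approximate models in [8], [9], and steady-state fluctuations of single runs in [10]. We know of no earlier lower bound on the difference of the two rates that is uniform in the length of a delay line.

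The complex case borrows from directed polymers, where fractional moments and a quadratic change of measure separate quenched from annealed growth [11]. The polymer with Cauchy jumps [12] is the closest analog. Those proofs use positive path weights, which are absent here. We use instead the link between entropy and $L^p$ norms [13] and derivatives of analytic families [14]. The frequency-domain view of random Toeplitz matrices appears in [15].

## II. Model and Motivation

### A. Learning Curves

The following assumption holds throughout.

**(A)** The samples $a_n$ are iid, symmetric about zero, and either bounded or Gaussian, with $E|a_n|^2=1$. They are either real, or complex and *proper* ($Ea_n^2=0$). We write $\varsigma=Ea_n^2\in\{1,0\}$.

With $x_n=(a_n,\dots,a_{n-M+1})^T$, the weight error of the noiseless LMS filter obeys
$$w_n=(I-\mu x_nx_n^*)w_{n-1}=\Phi_nw_0 .$$
Define the coefficients $\alpha_{\rm ms}$ and $\alpha_{\rm as}$ by
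$$\limsup_n\tfrac1n\ln E\|\Phi_n\|^2=-2\mu+\alpha_{\rm ms}\,\mu^2M,\qquad \lim_n\tfrac1n\ln\|\Phi_n\|^2=-2\mu+\alpha_{\rm as}\,\mu^2M. \tag{1}$$
The second limit exists a.s. and is not random [16]. We put
$$c=\mu M,\qquad \tau=\mu^2Mn,\qquad v(n)=(1-\mu)^{-n}w_n .$$

We always assume $0<c\le c_0$ and $M\ge M_0$. The constants $c_0$, $M_0$ and $C$ may depend on the input law, but not on $\mu,M,n,L$. The symbol $o(1)$ denotes a quantity that tends to zero as $c+1/M\to0$, uniformly in $n$. No relation between $c$ and $M$ is imposed. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

### B. Ensemble-Average Learning Curves

Let $D(n)=E\|w_n\|^2$, and let $\hat D(n)$ be the average of $\|w_n\|^2$ over $L$ independent runs. We consider two initial conditions.

- *Broadband start* ($B=M$). The entries of $w_0$ are $\pm M^{-1/2}$, with independent fair signs drawn afresh in each run.
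- *Narrowband start* ($B=1$). All entries of $w_0$ equal $M^{-1/2}$.

### C. What the Classical Arguments Give

Let $Y=\mu\|x_n\|^2$. For bounded input, $Y\le1/2$. For Gaussian input, $Y$ has a gamma density that is at most $4$ on $[1/2,\infty)$. In both cases $E\ln^2|1-Y|\le C$. Taylor's formula and the Cauchy–Schwarz inequality then give $E\ln|1-Y|=-c-\frac12c^2(1+o(1))$. Since $\|\Phi_n\|^M\ge|\det\Phi_n|$, the determinant analysis of [1] yields
$$\alpha_{\rm as}\ge-1-o(1). \tag{2}$$

Now suppose, for comparison, that the $x_n$ were independent standard Gaussian vectors. By rotation invariance, the ratios $\|w_n\|^2/\|w_{n-1}\|^2$ would be iid copies of $1-\mu(2-Y)|a_n|^2$. Their mean is $1-2\mu+\mu^2(M+1+\varsigma)$ and their fluctuations are $O(\mu)$. Both coefficients in (1) would therefore equal $1+o(1)$, and they would differ by $O(1/M)$. Moreover,
$$E\big(\hat D(n)/D(n)-1\big)^2\le(e^{C\mu^2n}-1)/L. \tag{3}$$

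## III. Reduction to Independent Blocks

We compare the filter with a product of independent, nearly Toeplitz matrices. The comparison must be uniform in $M$, so we measure errors through scalar polynomials rather than matrix norms.

### A. Majorants

Number the taps $0,\dots,M-1$, and set the basis vector $e_j$ to zero for other $j$. Let $S_k$ send $e_j$ to $e_{j+k}$ for each tap $j$, and let $P_I$ project onto an interval $I$ of taps. Call $S_kP_I$ a *partial shift* of lag $k$. Products and adjoints of partial shifts are partial shifts.

Put $\nu=\mu/(1-\mu)$ and $y_{st}=a_s\bar a_t-1_{s=t}$. Then
$$v(n)=\Big(I-\nu\sum_{s,t}y_{st}\,e_{n-s}e_{n-t}^T\Big)v(n-1).$$
The product of these matrices over a block $1\le n\le N$, with $N\ge M$, is
$$A=I+\sum_{m=1}^N(-\nu)^m\sum_{\gamma=(s_i,t_i)_{i\le m}}y_\gamma W_\gamma,\qquad y_\gamma=\prod_iy_{s_it_i}. \tag{4}$$
Here $W_\gamma$ sums products of matrix units over instants $n_1<\dots<n_m$. A nonzero product requires $n_{i+1}-n_i=t_{i+1}-s_i$. Thus $n_1$ determines the other instants, and the admissible values of $n_1$ form an interval.

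It follows that $W_\gamma$ is a single partial shift, of lag $\ell(\gamma)=\sum_i(t_i-s_i)$. It vanishes unless $t_{i+1}>s_i$ for all $i$ and $\gamma\in\Gamma_m(1)$, where
$$\Gamma_m(r)=\Big\{\gamma:\ |s_i|,|t_i|\le rN,\ \ |t_i-s_i|\le rM,\ \ \sum_{i<m}|t_{i+1}-s_i|\le rN\Big\}.$$

More generally, a *letter* is a variable $b_sb'_t-Eb_sb'_t$ with $b,b'\in\{a,\bar a\}$. It has two *slots*, which carry the instants $s$ and $t$. A *word* $y_\gamma$ is a product of letters. Let $g_s$ be iid real standard Gaussian variables, and form $\eta_\gamma$ by replacing each letter with $K(g_sg_t-1_{s=t})$.

For a word of $d$ letters, Wick's formula [17] shows that $E\eta_\gamma$ is $K^d$ times the number of *admissible pairings*. These are the pairings of the slots that join equal instants and never join the two slots of one letter. For a suitable constant $K$,
$$|Ey_\gamma|\le E\eta_\gamma. \tag{5}$$

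To see this, factor both sides over time instants. Suppose an instant occupies $j$ slots, including both slots of $r$ letters. Its factor on the left is zero if $j$ is odd or $(j,r)=(2,1)$. Otherwise it is at most $E(1+|a|)^j\le C^j(j-1)!!$, while a fraction at least $1-r/(j-1)\ge1/3$ of the $(j-1)!!$ pairings is admissible. This proves (5).

For a sum $X=\sum c_\gamma y_\gamma W_\gamma$ of words times partial shifts, define its *majorant* $X^\#=\sum|c_\gamma|\eta_\gamma$. The majorant of a product is the product of the majorants. Even moments of a majorant increase with its coefficients.

Let $\hat v(\omega)=\sum_jv_je^{ij\omega}$. Let $|v|_p$ be its $L^p$ norm on the circle $\mathbb T$ with normalized measure, and put $[v]_\omega=\max_I\|\widehat{P_Iv}(\omega)\|_4$. The Carleson–Hunt theorem [18] states that the maximal partial sum of a Fourier series is a bounded operator on $L^p$ for $1<p<\infty$. For deterministic $v$ it gives
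$$\int[v]_\omega^p\,d\omega\le C|v|_p^p,\qquad 4/3\le p\le4. \tag{6}$$

***Lemma 1—Majorant Bounds:*** If $v$ is independent of the samples in $X$, $q$ is even, and $4/3\le p\le4$, then
$$E\|Xv\|^q\le\|X^\#\|_q^q\,E\|v\|^q,\qquad [Xv]_\omega\le\|X^\#\|_4[v]_\omega,\qquad E|Xv|_p^p\le C\|X^\#\|_4^p\,E|v|_p^p .$$

*Proof:* Expand the even power and apply (5). For the first bound use $\|W_\gamma\|\le1$. For the second use Hölder's inequality and the fact that $|\widehat{P_IW_\gamma v}|=|\widehat{P_{I'}v}|$ for some interval $I'$. The third follows by conditioning on $v$ and combining the second with (6). □

### B. The Block Model

Take
$$N=M\lceil c^{-2/5}\rceil,\qquad \delta=\nu^2M(N-2M)\asymp c^{8/5},\qquad \epsilon=c^{1/5}+M^{-1/2}.$$
We approximate (4) by
$$\Psi=I+G+\varsigma\delta V,\qquad G=\sum_{0<|k|<M}\zeta_kS_k,\qquad V=\frac1M\sum_{k\ge1}S_{2k},$$
where $\zeta_k=\bar\zeta_{-k}=-\nu\sum_{t=M+1}^{N-M}a_{t-k}\bar a_t$ for $k\ge1$. The matrix $\Psi$ uses only samples from its own block. For $k,l\ge1$,
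$$E\zeta_k=0,\qquad E\zeta_k\bar\zeta_l=\frac\delta M1_{k=l},\qquad E\zeta_k\zeta_l=\varsigma\frac\delta M1_{k=l}. \tag{7}$$

Let $\Pi=M^{-1}\sum_{k\ \rm even}S_k$, so that $0\le\Pi\le(\frac12+\frac1M)I$. Since $\sum_kS_{-k}S_k=MI$, (7) gives, in spectral norm,
$$E\Psi^*\Psi=I+\delta\big(I+2\varsigma\Pi+o(1)\big). \tag{8}$$

Fix $T\ge1$ and group the blocks into *epochs* of $J=\lceil T/\delta\rceil$ blocks. One epoch advances $\tau$ by $T+o(1)$. Constants may depend on $T$, which will be an absolute constant.

***Lemma 2—Block Approximation:*** The transition matrix of $v(\cdot)$ over epoch $k$ equals $X_k+R_k$, where $X_k$ is the product of the matrices $\Psi$ of its blocks, and
$$\|G^\#\|_8\le C\sqrt\delta,\qquad\|X_k^\#\|_8\le C,\qquad\|R_k^\#\|_8\le C\epsilon .$$
The same holds for an initial part of an epoch, with $X_k$ formed from its complete blocks.

The proof is in Appendix A.

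### C. From One Epoch to All Times

Let $v_k$ be the value of $v(\cdot)$ after $k$ epochs. The matrix $R_k$ is not independent of $v_{k-1}$. We therefore expand back to the most recent factor $X$:
$$v_k=\sum_{j=0}^{k-1}R_k\cdots R_{k-j+1}X_{k-j}\,v_{k-j-1}+R_k\cdots R_1v_0. \tag{9}$$
In each term the matrix is independent of the vector. Factors from nonadjacent epochs are also independent. Applying Cauchy–Schwarz to the even and odd epochs, we find that a term with $j$ factors $R$ has a majorant of $L^4$ norm at most $C(C\epsilon)^j$.

***Lemma 3—Transfer:*** Let $\mathsf N(v)$ be one of the following: $(E\|v\|^2)^{1/2}$; $E\|v\|^{2\theta}$ with fixed $0<\theta\le1/2$; or $(E|v|_p^p)^{1/p}$ with $4/3\le p\le2$.

a) If $\rho>0$ is fixed and $\mathsf N(X_1w)\le(\rho+o(1))\mathsf N(w)$ for all deterministic $w$, then
$$\mathsf N(v(n))\le C(\rho+o(1))^{\tau/T}\,\mathsf N(w_0).$$

b) We have $E\|v_k\|^2\ge(e^T-o(1))E\|v_{k-1}\|^2$. Throughout epoch $k+1$ we have $E\|v(n)\|^2\ge\frac12E\|v_k\|^2$.

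*Proof:* Put $u_k=\mathsf N(v_k)$. Each $\mathsf N$ is subadditive. By (9) and Lemma 1, there is $\epsilon'=o(1)$ such that
$$|u_k-\mathsf N(X_kv_{k-1})|\le C\sum_{j\ge1}\epsilon'^{\,j}\,u_{\max(k-1-j,0)}.$$
For any fixed $\rho'>\rho$, induction gives $u_k\le\rho'^ku_0$ once $c+1/M$ is small. An incomplete last epoch costs a constant factor. This proves a).

For b), use the first functional. By (8), $\mathsf N(X_kv_{k-1})\ge(e^{T/2}-o(1))u_{k-1}$. If $u_0\le\dots\le u_{k-1}$, the sum above is $o(1)u_{k-1}$, and the induction closes. For an incomplete epoch, use $E\Psi^*\Psi\ge I$. □

## IV. Theoretical Analysis in the Real Case

In this section $\varsigma=1$ and $T=1$.

### A. Mean-Square Analysis

Let $\|\Sigma\|_{\max}$ be the largest modulus of an entry of $\Sigma$. By (7),
$$E\Psi\Sigma\Psi^T=\Sigma+\delta\mathcal N\Sigma+o(\delta)\|\Sigma\|_{\max}$$
entrywise, where
$$(\mathcal N\Sigma)_{ij}=\frac1M\Big[\sum_k\Sigma_{i+k,j+k}+\sum_k\Sigma_{i+k,j-k}+\sum_{k\ge1}\Sigma_{i-2k,j}+\sum_{k\ge1}\Sigma_{i,j-2k}\Big]. \tag{10}$$
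We regard $\mathcal N$ as a nonnegative matrix indexed by $\Lambda=\{(i,j):i+j\text{ even}\}$.

***Lemma 4—Perron Root:*** For large $M$, the Perron root $\lambda_M$ of $\mathcal N$ lies in $[5/3,4]$. Its positive eigenvector $\psi$ satisfies $\max\psi\le C\min\psi$. All entries of $\mathcal N^4$ are at least $1/(CM^2)$.

The proof is in Appendix B.

Let $\Sigma_k$ be the restriction of $Ev_kv_k^T$ to $\Lambda$. Repeat the expansion (9) for the maps $\Sigma\mapsto(X_k+R_k)\Sigma(X_k+R_k)^T$, with main part $\Sigma\mapsto X_k\Sigma X_k^T$, and take expectations. The averaged maps preserve the parity of $i+j$, because the substitution $a_n\to(-1)^na_n$ conjugates all our matrices by $\mathrm{diag}((-1)^j)$. Partial shifts do not increase $\|\cdot\|_{\max}$. Hence (5) and Lemma 2 give
$$\|\Sigma_k-e^{\mathcal N}\Sigma_{k-1}\|_{\max}\le o(1)\|\Sigma_{k-1}\|_{\max}+C\sum_{j\ge1}(C\epsilon)^j\|\Sigma_{\max(k-1-j,0)}\|_{\max}. \tag{11}$$

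Put $f_k=e^{-k\lambda_M}\Sigma_k/\psi$, entrywise. In these variables $e^{\mathcal N}$ becomes the Markov matrix $\mathcal Pf=e^{-\lambda_M}\psi^{-1}e^{\mathcal N}(\psi f)$. As in Lemma 3, $\|f_k\|_{\max}\le(1+o(1))^k\|f_0\|_{\max}$ for every start. Therefore $\alpha_{\rm ms}\le\lambda_M+o(1)$.

For the reverse bound, take the narrowband start. Then $0<\max f_0\le K_1\min f_0$ for a constant $K_1\ge2$. By Lemma 4, all entries of $\mathcal P$ are at least $1/(CM^2)$. So $\mathcal P$ multiplies $\max f-\min f$ by at most a fixed factor less than one (Doeblin's argument), and it does not decrease $\min f$.

Suppose that $\max f_j\le K_1\min f_j$ and $\min f_j\ge\frac12\min f_{j-1}$ for $j<k$. Then (11) gives $f_k=\mathcal Pf_{k-1}+o(1)\min f_{k-1}$. Both inequalities therefore persist at $j=k$, and $\min f_k\ge(1-o(1))\min f_{k-1}$. Taking traces and using Lemma 3b, we obtain
$$E\|v(n)\|^2\ge\frac{1}{CB}\,e^{(\lambda_M-o(1))\tau} \tag{12}$$
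for the narrowband start. The bound also holds for the broadband start, whose covariance $I/M$ dominates $1/M$ times that of the narrowband one.

Finally, (8) and Lemma 3a give $\alpha_{\rm ms}\le2+o(1)$.

### B. A.S. Analysis

Let $w$ be a real unit vector. Put $\rho_k=w^TS_kw$ and $\|\Psi w\|^2=1+Z$. From (7), (8), and Lemmas 1 and 2,
$$EZ=\delta\Big[1+\frac4M\sum_{k\ge2,\ \rm even}\rho_k+o(1)\Big],\qquad EZ^2=\delta\Big[\frac{16}M\sum_{k\ge1}\rho_k^2+o(1)\Big],\qquad E|Z|^3=o(\delta).$$

Fix $0<\theta\le1/2$. For $Z\ge-1$ we have
$$(1+Z)^\theta\le1+\theta Z-\tfrac12\theta(1-\theta)Z^2+C|Z|^3.$$
Also, $4\rho-8(1-\theta)\rho^2\le1/(2(1-\theta))$ for all real $\rho$, and there are at most $M/2$ positive even lags. Hence
$$E\|\Psi w\|^{2\theta}\le1+\theta\delta\Big[1+\frac1{4(1-\theta)}+o(1)\Big].$$
Independence of the blocks and Lemma 3a now give, for unit $w_0$,
$$E\|v(n)\|^{2\theta}\le C\exp\Big(\theta\Big[1+\frac1{4(1-\theta)}+o(1)\Big]\tau\Big). \tag{13}$$

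Apply Markov's inequality and the Borel–Cantelli lemma to each column of $\Phi_n$, and take $\theta$ small. Together with (2) and Section IV-A, this proves our first main result.

***Theorem 1—Rates for Real Input:*** Under (A) with real input, $\alpha_{\rm ms}=\lambda_M+o(1)$, and
$$\tfrac53-o(1)\le\alpha_{\rm ms}\le2+o(1),\qquad -1-o(1)\le\alpha_{\rm as}\le\tfrac54+o(1).$$
In particular, for $M\ge M_0$ and $0<\mu M\le c_0$, the exponents in (1) differ by at least $0.4\,\mu^2M$ and at most $4\mu^2M$. □

Note that $w^T\Pi w=(|\hat w(0)|^2+|\hat w(\pi)|^2)/(2M)$. By (8), the excess of $\alpha_{\rm ms}$ over one comes from the error at the frequencies $0$ and $\pi$.

## V. Theoretical Analysis in the Complex Case

Now $\varsigma=0$. From (8) and Lemma 3, for every unit $w_0$,
$$C^{-1}e^{(1-o(1))\tau}\le E\|v(n)\|^2\le Ce^{(1+o(1))\tau}. \tag{14}$$
Thus $\alpha_{\rm ms}=1+o(1)$.

The one-step argument of Section IV-B gives no gap here, because $\rho_k$ can vanish for all $k\ne0$. We show instead that the spectrum of the error sharpens over a long epoch, whatever its initial shape.

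### A. A Diffusion Model

Let $H_t=\sum_{|k|<M}\beta_k(t)S_k$. Here $\beta_0$ is a real Brownian motion, the $\beta_k$ with $k\ge1$ are circular complex ones, and all are independent. We set $\beta_{-k}=\bar\beta_k$ and $E|\beta_k(t)|^2=t/M$. Let $U_t$ solve the Itô equation $dU=dH\,U$ with $U_0=I$, and put $z_t=e^{-t/2}U_tw$.

For $v$ independent of $H$, the Burkholder–Davis–Gundy inequality gives
$$[(U_t-I)v]_\omega^2\le C\int_0^t[U_sv]_\omega^2\,ds.$$
Gronwall's lemma and a second use of the same inequality give, for $t\le T+1$,
$$[U_tv]_\omega\le C[v]_\omega,\qquad[H_tv]_\omega\le C\sqrt t\,[v]_\omega,\qquad[(U_t-I-H_t)v]_\omega\le Ct\,[v]_\omega. \tag{15}$$

Write $\{S,Q\}=SQ+QS$. By Itô's formula,
$$d(z^*Qz)=z^*(\mathcal LQ)z\,dt+\sum_kz^*\{S_k,Q\}z\,d\beta_k,\qquad \mathcal LQ=\frac1M\sum_kS_{-k}QS_k-Q. \tag{16}$$
Summing along diagonals shows that $\mathcal LS_j=-(|j|/M)S_j$. The semigroup $e^{t\mathcal L}$ fixes $I$ and preserves positive semidefiniteness. In particular, $E\|z_t\|^2=\|w\|^2$ and
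$$E|\hat z_t|^2=p_t*|\hat w|^2,$$
where $p_t$ is the Poisson kernel with Fourier coefficients $e^{-t|j|/M}$.

### B. Sharpening of the Spectrum

For $f\ge0$ on $\mathbb T$, let $\mathrm{Ent}f=\int f\ln f$.

***Lemma 5—Entropy Gain:*** There is an absolute constant $T$ such that, for all large $M$ and all unit $w$,
$$E\,\mathrm{Ent}|\hat z_T|^2\ge\mathrm{Ent}|\hat w|^2+4.$$

*Proof:* Let $4<\sigma\le M$. In Steps 1 and 2, constants do not depend on $\sigma$.

*Step 1: the loss from smoothing.* For $|x|\le\pi$,
$$p_\sigma(x)\asymp(M/\sigma)(1+M|x|/\sigma)^{-2}.$$
If $f$ is a probability density and $m=p_\sigma*f$, it follows that $m(\omega+x)\ge C^{-1}(1+M|x|/\sigma)^{-2}m(\omega)$. Hence $p_\sigma*\ln m\ge\ln m-C$. Since $\mathrm{Ent}\,m=\int f\,(p_\sigma*\ln m)$, we obtain
$$f\le K_2\,p_\sigma*f\quad\Longrightarrow\quad\mathrm{Ent}(p_\sigma*f)\ge\mathrm{Ent}f-\ln K_2-C. \tag{17}$$

Put $h(w)=\mathrm{Ent}(p_\sigma*|\hat w|^2)$. From now on let $m=p_\sigma*|\hat z_\sigma|^2$, so that $Em=p_{2\sigma}*|\hat w|^2$. As $p_\sigma\le Cp_{2\sigma}$, (17) gives $\mathrm{Ent}(Em)\ge h(w)-C$.

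*Step 2: the gain from fluctuations.* Fix $\omega$, and let $m_2$ be the component of $m(\omega)$ in the second Wiener chaos. If $m_2\ne0$, the variable $\xi=m_2/(4\|m_2\|_2)$ has the form $\sum\lambda_i(g_i^2-1)$ with $\sum\lambda_i^2=1/32$ [17]. Thus $\ln Ee^\xi\le1$, and the variational inequality for relative entropy gives
$$E\big[m\ln(m/Em)\big]\ge E[m\xi]-Em\cdot\ln Ee^\xi\ge\tfrac14\|m_2\|_2-Em. \tag{18}$$
The outer inequality is trivial if $m_2=0$.

Write
$$m_2=\sum_{k,l}\iint_{s<t<\sigma}q_{kl}(s,t;\omega)\,d\beta_l(s)\,d\beta_k(t).$$
By the Itô isometry and Minkowski's inequality,
$$\int\|m_2\|_2\,d\omega\ge\Big[\frac1{M^2}\sum_{k,l}\iint\Big(\int|q_{kl}|\,d\omega\Big)^2ds\,dt\Big]^{1/2}. \tag{19}$$

For $j\ge0$, the variable $e^{-\sigma j/M}z_\sigma^*S_jz_\sigma$ is a Fourier coefficient of $m$. Applying (16) twice, we find that the corresponding coefficient of $q_{kl}$ is
$$e^{-(2\sigma-t)j/M}\;w^*\Big(e^{s\mathcal L}\big\{S_l,\ e^{(t-s)\mathcal L}\{S_k,S_j\}\big\}\Big)w .$$
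Choose integers $0\le j\le M/\sigma\le i\le M/2$, and set $k=i-j$ and $l=-i$. Then $\{S_k,S_j\}=2S_i$ and $\{S_{-i},S_i\}\ge I$. Therefore
$$\int|q_{kl}|\,d\omega\ge2e^{-2}e^{-(t-s)i/M}.$$

Keep only $s\le\sigma/2$ and $t-s\le M/(2i)$. The bracket in (19) is then at least
$$\frac1{CM^2}\cdot\frac M\sigma\cdot\frac\sigma2\sum_{M/\sigma\le i\le M/2}\frac M{2i}\ \ge\ \frac1C\ln\frac\sigma4 .$$
Integrating (18) over $\omega$ and adding Step 1, we get
$$Eh(z_\sigma)\ge h(w)-C+C^{-1}\sqrt{\ln(\sigma/4)}.$$

*Step 3: iteration.* Fix $\sigma$ so large that the right side exceeds $h(w)+1$. By scaling, $Eh(z_\sigma)\ge h(w)+\|w\|^2$ for every $w$. The Markov property then gives $Eh(z_{r\sigma})\ge h(w)+r$ for unit $w$ and every integer $r\ge1$.

By Jensen's inequality, $\mathrm{Ent}|\hat z|^2\ge h(z)$. In the other direction, $\hat w$ is reproduced by a de la Vallée-Poussin kernel of modulus at most $CM(1+M|x|)^{-2}\le C_\sigma p_\sigma(x)$. Hence $|\hat w|^2\le C_\sigma\,p_\sigma*|\hat w|^2$, and (17) gives $h(w)\ge\mathrm{Ent}|\hat w|^2-C'_\sigma$. Take $T=r\sigma$ with $r\ge C'_\sigma+4$. □

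### C. A.S. Analysis

We next convert the entropy gain into a contraction.

***Lemma 6—Contraction:*** There is an absolute constant $r\in(0,1/2)$ such that, with $p=2/(1+r)$ and $M$ large,
$$(E|z_T|_p^p)^{1/p}\le(1-r)|w|_p\qquad\text{for all }w.$$

*Proof:* Let $P$ project $L^2(\mathbb T)$ onto the frequencies $0,\dots,M-1$. Define $\mathcal Af=\hat z_T$, where $\hat w=Pf$. As a map into $L^2(\mathbb T\times\Omega)$, it satisfies $\mathcal A^*\mathcal A=P$. By (15) and the Carleson–Hunt theorem, its $L^p$ operator norm is at most $C$ for $4/3\le p\le4$.

For unit vectors $f\in L^2(\mathbb T)$ and $g\in L^2(\mathbb T\times\Omega)$, let
$$F_{f,g}(s)=E\int\mathcal A(f|f|^s)\,\bar g|g|^{-s}\,d\omega .$$
This function is analytic on $|s|<1/2$, and Hölder's inequality bounds it there by $C$. The supremum of $|F_{f,g}(r)|$ over $f$ and $g$ is the norm of $\mathcal A$ on $L^{2/(1+r)}$.

For complex $b,b'$ and $|s|\le1/2$,
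$$\big|b|b|^s-b'|b'|^s\big|\le C|b-b'|^{1/2}(|b|+|b'|)^{1/2+\mathrm{Re}\,s}.$$
With Hölder's inequality, this gives
$$|F_{f,g}(s)-F_{f_1,g_1}(s)|\le C\big(\|f-f_1\|_{L^2}+\|g-g_1\|_{L^2}\big)^{1/2}. \tag{20}$$

Suppose that $|F_{f,g}(r)|>1-r$. Rotate $g$ so that $F_{f,g}(0)\ge0$. Then
$$1-Cr\le F_{f,g}(0)\le\|Pf\|_{L^2}\le1.$$
It follows that $f_1=Pf/\|Pf\|_{L^2}$ and $g_1=\mathcal Af_1$ lie within $C\sqrt r$ of $f$ and $g$. By (20) and Cauchy's estimate, $F'_{f,g}(0)=F'_{f_1,g_1}(0)+O(r^{1/4})$.

Since $\mathcal A^*g_1=f_1$, Lemma 5 gives
$$F'_{f_1,g_1}(0)=\tfrac12\big(\mathrm{Ent}|f_1|^2-E\,\mathrm{Ent}|g_1|^2\big)\in[-C,-2].$$
Taylor's formula now yields $|F_{f,g}(r)|\le1-2r+Cr^{5/4}$. This is a contradiction if $r$ is a small enough constant. □

We return to the block model by Lindeberg's replacement method. Fix $\omega$ and a deterministic $w$, scaled so that $[w]_\omega=1$. Replace the $J$ factors $I+G$ of $X_1$, one at a time, by independent copies of $U_\delta$.

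Write $U_\delta=I+G'+R'$ with $G'=H_\delta-\beta_0(\delta)I$. By (7), $G'$ has the same first and second moments as $G$. Also, $ER'=0$. At each replacement, the transform at $\omega$ of the output vector is linear in the factor being replaced. By Lemmas 1 and 2 and (15), the contributions of $G$ and $G'$ have $L^4$ norm $O(\sqrt\delta)$. The contribution of $R'$ has $L^4$ norm $O(\delta+\sqrt{\delta/M})$.

For fixed $b>0$, the function $\varphi(z)=(|z|^2+b^2)^{p/2}$ has bounded second and third derivatives and is within $b^p$ of $|z|^p$. By Taylor's formula, each replacement changes its expectation by $o(\delta)$. Sum over the $J$ replacements and take $b$ small. Using (15) to pass from time $J\delta$ to time $T$, we obtain
$$E|\widehat{X_1w}(\omega)|^p\le E|\widehat{U_Tw}(\omega)|^p+o(1)[w]_\omega^p .$$

Integrate over $\omega$ and use (6) and Lemma 6. This gives
$$(E|X_1w|_p^p)^{1/p}\le(1-r+o(1))\,e^{T/2}|w|_p.$$
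Now apply Lemma 3a. The bound $|v|_\infty\le\sqrt M\|v\|$ implies $\|v\|\le M^{1/p-1/2}|v|_p$. Hence, with $\kappa=r/(2T)$,
$$E\|v(n)\|\le CM^{1/p-1/2}\,(E|w_0|_p^p)^{1/p}\,e^{(1-\kappa)\tau/2}. \tag{21}$$
Markov's inequality and the Borel–Cantelli lemma, together with (2) and (14), give the second main result.

***Theorem 2—Rates for Proper Complex Input:*** There is an absolute constant $\kappa>0$ such that, under (A) with proper input, $M\ge M_0$ and $0<\mu M\le c_0$,
$$\alpha_{\rm ms}=1+o(1),\qquad-1-o(1)\le\alpha_{\rm as}\le1-\kappa .$$
In particular, the exponents in (1) differ by at least $\frac12\kappa\mu^2M$ and at most $3\mu^2M$. □

Theorems 1 and 2 cover inputs of constant modulus, such as binary and QPSK signals. For those inputs, the two rates of a single-tap filter coincide.

## VI. Behavior of Ensemble Averages

### A. Variance Analysis

***Lemma 7—Variance of a Sample Curve:*** For a deterministic unit $w_0$, let $\varrho_k=\max_I|w_0^*S_kP_Iw_0|$. Then
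$$\mathrm{var}\,\|v(n)\|^2\le Ce^{C\tau}\,\frac1M\sum_k\varrho_k^2 .$$

*Proof:* Use (4) in every block. Then $\|v(n)\|^2$ is a sum of terms
$$(-\nu)^{|\gamma|+|\gamma'|}\,\bar y_\gamma y_{\gamma'}\;w_0^*W_\gamma^*W_{\gamma'}w_0,$$
where $\gamma$ and $\gamma'$ each list one word per block and $|\gamma|$ counts letters. The last factor has modulus at most $\varrho_\ell$, with $\ell=\ell(\gamma')-\ell(\gamma)$.

Two such terms are independent unless they share an instant. By (5),
$$\mathrm{var}\,\|v(n)\|^2\le2\sum(K\nu)^d\varrho_\ell\varrho_{\ell'} .$$
The sum runs over *diagrams*. A diagram consists of two terms that share an instant, with lags $\ell,\ell'$ and $d$ letters in all, together with an admissible pairing of their slots.

Adding $h\in\{0,\dots,M-1\}$ to the instant of one pair keeps every block word in its set $\Gamma_m(3)$. Call any admissibly paired configuration of such words an *enlarged diagram*. There are two cases.

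*Some pair joins the two terms.* Move the first such pair by $h$. Each lag changes by $\pm h$, and the enlarged diagram together with $h$ determines the original one. Average over $h$ and apply Cauchy–Schwarz. These diagrams contribute at most $M^{-1}\sum_k\varrho_k^2$ times the sum of $(K\nu)^d$ over enlarged diagrams.

*No pair joins the two terms.* Then two different pairs carry the same instant. Move one of them by $h$. The enlarged diagram and the choice of these two pairs determine both $h$ and the original diagram. These diagrams contribute at most $M^{-1}$ times the sum of $d^2(K\nu)^d$ over enlarged diagrams.

Finally, $\varrho_0=1$ and $d^2\le3^d$. The sum of $(3K\nu)^d$ over enlarged diagrams is the fourth moment bounded in (26) of Appendix A, so it is at most $Ce^{C\tau}$. □

For the narrowband start, the lemma gives the bound $Ce^{C\tau}$.

For the broadband start and a fixed $k\ne0$, the products of entries $k$ taps apart are independent and equal to $\pm1/M$. Doob's inequality gives $E\varrho_k^2\le16/M$, so $E\sum_k\varrho_k^2\le33$. The conditional mean of $\|v(n)\|^2$ is $w_0^*Qw_0$, where $\|Q\|\le Ce^{C\tau}$ by Lemma 1 and (26). Its variance is at most $2\|Q\|^2/M$. For both starts, therefore,
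$$\mathrm{var}\,\|v(n)\|^2\le Ce^{C\tau}/B. \tag{22}$$

### B. Two Rates of Convergence

***Theorem 3—Range of Validity of an EALC:*** Assume (A), $M\ge M_0$ and $0<\mu M\le c_0$. There are constants $C$ and $\kappa_1>0$ such that, for both starts of Section II-B and all $L\ge1$ and $n\ge0$,
$$E\Big(\frac{\hat D(n)}{D(n)}-1\Big)^2\le\frac{C\,e^{C\mu^2Mn}}{BL},\qquad E\Big(\frac{\hat D(n)}{D(n)}\Big)^{1/2}\le C\sqrt{BL}\;e^{-\kappa_1\mu^2Mn}. \tag{23}$$

*Proof:* Lemma 3b gives $E\|v(n)\|^2\ge1/2$, so the first bound follows from (22).

For the second, note that $E\hat D(n)^{1/2}\le\sqrt L\,E\|w_n\|$. For real input, combine (13) at $\theta=1/2$ with (12), and use $3/2<5/3$.

For proper input, combine (21) with (14). The factor $M^{1/p-1/2}|w_0|_p$ is at most $\sqrt M$ for every unit vector. It is at most $C$ for the narrowband start, where $\hat w_0$ is a Dirichlet kernel divided by $\sqrt M$. □

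Let $BL$ be large. At any time $n\le\ln(BL)/(2C\mu^2M)$, the ratio $\hat D(n)/D(n)$ is close to one with high probability. At any time $n\ge\ln(BL)/(\kappa_1\mu^2M)$, it is close to zero with high probability. Under independence, (3) would guarantee agreement up to a time of order $(\ln L)/\mu^2$.

## VII. Concluding Remarks

Lengthening a delay line does not remove the two rates found in [1]. For the white inputs considered here, their difference is as large as the second-order term of independence theory. Doubling the number of runs multiplies $BL$ only by two, so it barely extends the range over which an EALC is reliable.

The results have clear limits. The constants $c_0$, $M_0$ and $\kappa$ are not computed, and the proof of Theorem 2 gives a very small $\kappa$. We have not treated colored input, measurement noise, or the full range $\mu M<2$. The exact value of $\alpha_{\rm as}$ is not determined, nor is it decided whether $\alpha_{\rm as}<1$ for real input.

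## Appendix A

This appendix proves Lemma 2. Below, $q$ is a fixed even integer. Recall that $\nu N\asymp c^{3/5}$ and $\nu^2NM\asymp\delta\asymp c^{8/5}$.

*One block.* For $m\le N$, let $F_m=\nu^m\sum_{\gamma\in\Gamma_m(3)}\eta_\gamma$. We claim that
$$\|F_m\|_q\le(C\nu N)^m,\qquad EF_1=0,\qquad\|F_1\|_q\le C\sqrt\delta,\qquad EF_2\le EF_1^2\le C\delta. \tag{24}$$
The last three statements hold because $F_1$ is a centered Gaussian quadratic form with $O(NM)$ coefficients of size $K\nu$, and because $\Gamma_2(3)\subset\Gamma_1(3)^2$.

For the first statement, remove the centering from the letters, which only adds pairings. Bound the indicator of the last constraint in $\Gamma_m(3)$ by $e^{3m}\prod_ie^{-m|t_{i+1}-s_i|/N}$, and drop the middle constraint. The sum then factors:
$$\|F_m\|_q\le(e^3K\nu)^m\Big\|\Big(\sum_{|s|\le3N}g_s\Big)^2Q_m^{m-1}\Big\|_q,\qquad Q_m=\sum_{|s|,|t|\le3N}e^{-m|t-s|/N}g_sg_t .$$

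The form $Q_m$ is positive, with trace at most $7N$ and norm at most $3N/m$. A positive Gaussian form has $L^r$ norm at most $C(\text{trace}+r\cdot\text{norm})$. Thus $\|Q_m\|_{qm}\le CN$ and $\|(\sum g_s)^2\|_{qm}\le CmN$. Hölder's inequality proves the claim.

*Many blocks.* Suppose that $Z_b$ depends only on the $g_s$ within $3N$ of the start of block $b$. Suppose also that $|EZ_b|\le C\delta$ and $\|Z_b\|_{7q}\le C\sqrt\delta$. Blocks in the same class modulo $7$ are independent. Hölder's inequality and the binomial theorem give
$$\Big\|\prod_{b=1}^j(1+Z_b)\Big\|_q\le\prod_{b=1}^j\|1+Z_b\|_{7q}\le e^{Cj\delta}. \tag{25}$$

By (24), this applies to $Z_b=\sum_m3^mF_{m,b}$, where $F_{m,b}$ is the translate of $F_m$ to block $b$. Over the blocks that meet $[1,n]$ we obtain
$$E\prod_b\Big(1+\sum_m3^mF_{m,b}\Big)^4\le Ce^{C\tau}. \tag{26}$$

*The error of one block.* Write $A=\Psi+\mathcal E$, and sort the terms of (4) by order.

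At first order, $W_\gamma=S_{t-s}$ whenever $M<\max(s,t)\le N-M$. The terms not included in $G$ are $O(M^2)$ boundary terms and $O(N)$ terms with $s=t$. Their majorant has mean zero and $L^q$ norm at most $C\nu(M+\sqrt N)\le C\epsilon\sqrt\delta$.

At second order, the majorant has $L^q$ norm at most $C(\nu N)^2\le C\epsilon\sqrt\delta$. Since $t_2>s_1$, we have $E\eta_\gamma\ne0$ only if $s_1=s_2=s<t=t_1=t_2$. For such a word with $M<t\le N-M$, we have $W_\gamma=S_{2(t-s)}$ and
$$y_\gamma=\varsigma+(a_s^2-\varsigma)(\bar a_t^2-\varsigma)+\varsigma(a_s^2-\varsigma)+\varsigma(\bar a_t^2-\varsigma).$$
The constants add up to exactly $\varsigma\delta V$. The other three terms have majorants of mean zero, with total $L^q$ norm $O(\nu^2NM)=O(\delta)$. The remaining words of this type lie at the boundary. They contribute $O(\nu^2M^2)\le C\epsilon\delta$ to the mean.

All higher orders together have a majorant of $L^q$ norm at most $C(\nu N)^3\le C\epsilon\delta$. In total,
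$$E\mathcal E^\#\le C\epsilon\delta,\qquad\|\mathcal E^\#\|_q\le C\epsilon\sqrt\delta,\qquad EG^\#=0,\qquad\|G^\#\|_q\le C\sqrt\delta .$$

*One epoch.* By (25), $\|\prod_b(\Psi_b^\#+\mathcal E_b^\#/\epsilon)\|_8\le C$. This product dominates $X_k^\#$ coefficient by coefficient. It also dominates $R_k^\#/\epsilon$, because every term of $R_k$ contains a factor $\mathcal E$.

An incomplete block has an expansion of the form (4). It therefore equals $I+\mathcal E$ with $\|\mathcal E^\#\|_q\le C\sqrt\delta\le C\epsilon$, and it adds one factor with bounded moments to the product. □

## Appendix B

This appendix proves Lemma 4. Put $\xi=(i-j)/M$ and $\chi=(i+j-M+1)/M$. Then $\Lambda$ is a square grid of mesh $2/M$ in the region $|\xi|+|\chi|\le1-1/M$.

Write $\mathcal N=\mathcal N_1+\dots+\mathcal N_4$, following the order in (10). Each $\mathcal N_r$ has row and column sums at most one, so $\lambda_M\le4$.

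*Lower bound on the entries.* The symmetric matrices $\mathcal N_1$ and $\mathcal N_2$ sum over the lines $\xi=\text{const}$ and $\chi=\text{const}$. Every point has $|\xi|\le1/2$ or $|\chi|\le1/2$. Two moves therefore lead from it to any point of the square $|\xi|,|\chi|\le1/4$, with weight $M^{-2}$. Two more moves lead from there to any point of $\Lambda$. The square contains at least $M^2/C$ points, which proves the bound on $\mathcal N^4$.

*Lower bound on the root.* Comparing sums with integrals gives, up to errors $O(1/M)$,
$$\mathcal N1=\tfrac52-|\xi|-|\chi|+\tfrac12\chi,$$
$$\mathcal N(|\xi|+|\chi|)=\tfrac54-\tfrac14(\xi^2+\chi^2)+\tfrac12\chi|\chi|,$$
$$\mathcal N\chi=-\tfrac18+\tfrac54\chi-\chi|\chi|+\tfrac38\chi^2-\tfrac18\xi^2 .$$
For the positive function $\phi=\frac53-|\xi|-|\chi|+\frac12\chi$, we obtain
$$\mathcal N\phi-\tfrac53\phi=\tfrac{11}{144}+\tfrac3{16}\xi^2+\big(\tfrac58\chi-\chi|\chi|+\tfrac7{16}\chi^2\big)+O(1/M).$$
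The parenthesis is nonnegative for $0\le\chi\le1$ and at least $-25/368$ for $\chi<0$. Since $11/144-25/368=7/828>0$, we have $\mathcal N\phi\ge\frac53\phi$ for large $M$. Hence $\lambda_M\ge5/3$.

*The eigenvector.* The four matrices $\mathcal N_r$ sum along four different directions. A product of two different ones therefore has entries at most $M^{-2}$. The same holds for each of the $60$ products in $\mathcal N^3$ that is not a pure cube. Thus
$$\lambda_M^3\max\psi\le4\max\psi+60M^{-2}\sum\psi .$$
As $(5/3)^3>4$, this gives $\max\psi\le CM^{-2}\sum\psi$. The bound on $\mathcal N^4$ gives $\lambda_M^4\min\psi\ge C^{-1}M^{-2}\sum\psi$. Together these yield $\max\psi\le C\min\psi$. □
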